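# Contextual Bandits with Masked Regret: The Strongest Benchmark with Square-Root Regret in Large Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Mineiro (2022) showed that a contextual bandit learner with a regression oracle can compete with the best smoothed action distribution at a $\sqrt T$ rate, in any action space. They asked for the strongest benchmark that admits such a rate. We answer this question up to logarithmic factors. We define the *masked benchmark*, which is at least as strong as the smooth benchmark and can be strictly stronger than it at every smoothness level. Using the same oracles, our algorithm keeps their smooth regret bound and also achieves $\widetilde O(\sqrt T)$ masked regret. Conversely, consider any benchmark that respects relabeling of actions and rescaling of losses. If some algorithm achieves $\widetilde O(\sqrt{T\log|\mathcal F|})$ regret against it under adaptively chosen contexts, then so does ours. We also determine the minimax masked regret up to a constant factor for large classes. When the measure of $z$-optimal actions is of order $z^\beta$, our result improves the standard regret from $T^{(\beta+1)/(\beta+2)}$ to $T^{\max\{1/2,\,\beta/(\beta+1)\}}$, up to logarithms.

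## 1 Introduction

Contextual bandits with finitely many actions can be solved by reduction to regression (Foster and Rakhlin, 2020). With arbitrarily many actions and no further structure, the best action may be impossible to find, so the learner needs a weaker benchmark. Proposals include a quantile of the loss (Chaudhuri and Kalyanakrishnan, 2018) and policies smoothed by a fixed kernel (Krishnamurthy et al., 2020).

Zhu and Mineiro (2022) introduced a benchmark that dominates both: in each context, the best distribution with density at most $1/h$ relative to a base measure. Their main theorem bounds the resulting *smooth regret* of the algorithm SmoothIGW by $\sqrt{4TR/h}$, where $R$ is the regret of an online regression oracle. Later work removed the need to minimize the predicted loss (Rucker et al., 2023), allowed offline oracles (Qin and Zhang, 2026), and proved first-order bounds (Yin et al., 2026). These three results keep the same benchmark.

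Zhu and Mineiro close by asking which benchmark is the strongest to admit a $\sqrt T$-type guarantee, and they speculate that it may be stronger than theirs. To our knowledge, the question has remained open.

**Contributions.** We define the masked benchmark and give an algorithm, BandIGW, that competes with it. With one tuning, BandIGW has smooth regret at most $\sqrt{4TR/h}$ and masked regret $O(\sqrt{TR/h}\,\log T)$. With another, it has masked regret $O(\sqrt{(TR/h)\log(2+hT/R)})$, and we prove a matching lower bound.

We then show that the benchmark cannot be strengthened further, up to logarithmic factors. Consequently, one oracle-efficient algorithm has $\widetilde O(\sqrt T)$ regret against every symmetric benchmark for which this rate is possible.

The stronger guarantee costs $O(\sqrt T)$ oracle calls per round, whereas SmoothIGW makes $O(1)$. We prove that this cost is necessary for black-box reductions, up to logarithms. The same argument gives problems on which SmoothIGW has regret $\Omega(T^{2/3})$ and BandIGW has regret $\widetilde O(\sqrt T)$.

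### 1.1 Paper Organization

Section 2 defines masked regret and the oracles. Section 3 presents the algorithm and its guarantee, and Section 4 gives the converse results. Section 5 derives bounds on standard regret. Section 6 discusses limitations. Longer proofs are in the appendices.

## 2 Problem Setting

Let $\mathcal A$ be a measurable action space with base probability measure $\mu$. In round $t\in[T]$, nature chooses a context $x_t\in\mathcal X$ and a random loss function $\ell_t:\mathcal A\to[0,1]$. Both may depend on the history. The learner sees $x_t$, plays $a_t$, and observes $\ell_t(a_t)$. It is given a class $\mathcal F$ of functions $\mathcal X\times\mathcal A\to[0,1]$. All functions and action selections are assumed measurable.

**Assumption 1 (Realizability).** There is $f^\star\in\mathcal F$ such that, given the history and $x_t$, the loss function $\ell_t$ is independent of $a_t$ and has mean $f^\star(x_t,\cdot)$.

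**Benchmarks.** A benchmark $B$ assigns a number $B(f)\in[0,1]$ to each $f:\mathcal A\to[0,1]$. Smaller benchmarks are stronger. The regret against $B$ is
$$\mathrm{Reg}(T;B):=\mathbb E\Big[\sum_{t=1}^T f^\star(x_t,a_t)-B\big(f^\star(x_t,\cdot)\big)\Big].$$

**Definition 1.** A benchmark $B$ is *symmetric* if

1. $B(f)$ depends only on the law of $f(a)$ for $a\sim\mu$, and
2. $B(\alpha f+c)=\alpha B(f)+c$ whenever $\alpha\ge0$ and $\alpha f+c$ takes values in $[0,1]$.

Some restriction like the first condition is needed for a strongest benchmark to exist. Indeed, each benchmark $f\mapsto f(a_0)$ admits zero regret, but their infimum is the loss of the best action.

Quantiles are symmetric benchmarks. So is the smooth benchmark, defined for $h\in(0,1]$ by
$$\mathsf{Smooth}_h(f):=\inf_{Q:\ dQ/d\mu\le 1/h}\mathbb E_{Q}[f],$$
where $Q$ ranges over probability measures.

**The masked regret.** Suppose the learner sees only a signal about each action's loss. Suppose further that every action appears to have loss at least $\theta$, and that an action with apparent loss $\theta+s$ has residual variance at most $4\rho s$. Actions with loss below $\theta$ may exist. When $\rho$ is small, however, information about them is expensive.

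**Definition 2.** A pair $(\theta,\rho)\in\mathbb R\times(0,\infty)$ is a *mask* for $f$ if there are jointly distributed random variables $Y$ and $S$ such that $Y$ has the law of $f(a)$ for $a\sim\mu$, and
$$\mathrm{Var}(Y\mid S)\le 4\rho\,\big(\mathbb E[Y\mid S]-\theta\big)\quad\text{almost surely}.\tag{1}$$
The signal $S$ may take values in any measurable space. For $h\in(0,1]$, the *masked benchmark* is
$$\mathsf{Mask}_h(f):=\sup\{\theta-\rho/h:\ (\theta,\rho)\text{ is a mask for }f\}.$$

We call $\mathrm{Reg}(T;\mathsf{Mask}_h)$ the *masked regret*. The benchmark does not depend on $T$, $\mathcal F$ or the algorithm. Comparing excess loss with variance, as in (1), is in the spirit of the information ratio of Russo and Van Roy (2016).

**Proposition 1.** *$\mathsf{Mask}_h$ is a symmetric benchmark, and $\operatorname{ess\,inf}f\le\mathsf{Mask}_h(f)\le\mathsf{Smooth}_h(f)$.*

*Proof.* Taking $S=Y$ shows that $(\operatorname{ess\,inf}f,\rho)$ is a mask for every $\rho>0$. This gives the first inequality.

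Now take any mask and put $Z=\mathbb E[Y\mid S]$, so that $Z\ge\theta$. On $\{Z=\theta\}$, (1) forces $Y=\theta$. On $\{Z>\theta\}$, the AM–GM inequality gives $(\theta-Y)_+\le (Z-Y)^2/(4(Z-\theta))$. Hence $\mathbb E(\theta-Y)_+\le\rho$. Every $Q$ with density at most $1/h$ therefore has $\mathbb E_Q[f]\ge\theta-\rho/h$, which is the second inequality.

Masks depend only on the law of $f$. For $\alpha>0$, they transform as $(\theta,\rho)\mapsto(\alpha\theta+c,\alpha\rho)$. The case $\alpha=0$ follows from the two inequalities. ∎

No change of smoothness level reverses this comparison. For $f(a)=a^2$ on $[0,1]$ with uniform $\mu$, we have $\mathsf{Smooth}_{h'}(f)=h'^2/3>0$ for every $h'$. In contrast, $\mathsf{Mask}_h(f)=0$ once $h$ is below an absolute constant (Section 5).

### 2.1 Computational Oracles

We use the oracles of Zhu and Mineiro (2022).

**The regression oracle.** In round $t$ the oracle supplies a predictor $\hat f_t$ with values in $[0,1]$, and then receives $(x_t,a_t,\ell_t(a_t))$.

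**Assumption 2.** There is a known $R=\mathrm{Reg}_{\mathsf{Sq}}(T)\ge1$ such that, on every adaptively generated sequence,
$$\mathbb E\Big[\sum_{t=1}^T(\hat f_t(x_t,a_t)-\ell_t(a_t))^2-\inf_{f\in\mathcal F}\sum_{t=1}^T(f(x_t,a_t)-\ell_t(a_t))^2\Big]\le R.$$

One oracle call evaluates $\hat f_t(x_t,a)$, returns a minimizer of $\hat f_t(x_t,\cdot)$, or performs an update. For finite classes with $|\mathcal F|\ge2$, the aggregating algorithm of Vovk (1998) gives $R=O(\log|\mathcal F|)$. Rounding predictions to multiples of $1/T$ ensures that minimizers exist and adds $O(1)$ to $R$.

**The sampling oracle.** One call returns an independent draw from $\mu$.

### 2.2 Additional Notation

Logarithms are natural unless a base is shown. We write $\mathrm{polylog}(T)$ for $C\log^C(2+T)$ with some constant $C\ge1$, and $\widetilde O$ hides such factors. The unnormalized restriction of $\mu$ to a set $E$ is $\mu|_E$.

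## 3 Efficient Algorithm with Masked Regret

The algorithm has one parameter $\lambda>0$. Set
$$J:=\lfloor\log_2(1+\lambda)\rfloor+1,\qquad n:=\lceil2(1+\lambda)\rceil.$$
Let $\hat a_t$ minimize $\hat f_t(x_t,\cdot)$, and let $\Delta_t(a):=\hat f_t(x_t,a)-\hat f_t(x_t,\hat a_t)$ be the predicted gap. The *bands*
$$A_{t,j}:=\{a:\ 2^j\le1+\lambda\Delta_t(a)<2^{j+1}\},\qquad j=0,\dots,J-1,$$
partition $\mathcal A$.

> **Algorithm 1: BandIGW**
>
> For $t=1,\dots,T$:
>
> 1. Observe $x_t$, and obtain $\hat f_t$ and $\hat a_t$ from the regression oracle.
> 2. Perform exactly one of the following steps.
>    - *IGW step, with probability $1/2$.* Draw $a\sim\mu$. Play $a$ with probability $1/(1+\lambda\Delta_t(a))$, and play $\hat a_t$ otherwise.
>    - *Band step $j\in\{0,\dots,J-1\}$, with probability $p_j:=2^{-j}/(4J)$.* Draw up to $n$ actions from $\mu$ and play the first one in $A_{t,j}$. If there is none, play $\hat a_t$.
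>    - *Greedy step, with the remaining probability.* Play $\hat a_t$.
> 3. Observe the loss and update the regression oracle.

**Exploration by bands.** The IGW step is the rule of SmoothIGW, which builds on the inverse gap weighting of Abe and Long (1999). It visits a band at a rate proportional to the band's measure. The band steps apply inverse gap weighting to the bands themselves, so a small band is explored much more densely. Exploring near-optimal regions scale by scale also underlies zooming methods (Kleinberg et al., 2008; Krishnamurthy et al., 2020). Here it requires neither a metric nor confidence sets.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\lambda>0$, Algorithm 1 satisfies, simultaneously for all $h\in(0,1]$,*
$$\mathrm{Reg}(T;\mathsf{Mask}_h)\le\frac{3T}{\lambda}+\frac{67J\lambda R}{h},\qquad \mathrm{Reg}(T;\mathsf{Smooth}_h)\le\frac{2T}{\lambda}+\frac{\lambda R}{2h}.\tag{2}$$
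*It makes $O(1+\lambda)$ oracle calls per round and stores $O(1)$ actions. In particular, fix $h$ and let $X=hT/R$.*

- *With $\lambda=2\sqrt X$, the smooth regret is at most $\sqrt{4TR/h}$ and the masked regret is $O\big(\sqrt{TR/h}\,\log(2+X)\big)$.*
- *With $\lambda=\sqrt{X/\log(2+X)}$, the masked regret is $O\big(\sqrt{(TR/h)\log(2+X)}\big)$.*

**Key features of Algorithm 1.**

- *A stronger benchmark.* The first tuning retains the regret bound of Zhu and Mineiro (2022, Theorem 1), including its constant. The algorithm never computes a mask.
- *Adaptivity.* With $\lambda=\eta T$ and $\eta\in(0,1]$, the masked regret is $\widetilde O(1/\eta+\eta TR/h)$ for every $h$. Their Theorem 2 gives this trade-off for smooth regret.

**Proof sketch for Theorem 1.** Following Foster and Rakhlin (2020) and Foster et al. (2021), we bound each round's regret by $O(1/\lambda)$ plus a multiple of the squared prediction error. The new step converts a predictor into a mask.

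Let $\sigma$ be the sum, over bands, of the band's mean squared error divided by its gap scale. Choose $\theta$ slightly below the smallest prediction. An action whose true loss is below $\theta$ is badly predicted, so such actions are rare within their bands. We give each of them the signal of a random well-predicted action from the same band. This produces a mask with $\rho=O(\sigma)$. The band steps ensure that $\sigma$ is at most $O(J\lambda)$ times the squared error of the action played. Appendix A gives the full proof, including the treatment of bands too small to sample.

## 4 Optimality of the Masked Benchmark

Let $\mathfrak M(T,N;B)$ be the minimax regret against $B$ for classes of size at most $N$:
$$\mathfrak M(T,N;B):=\sup_{\mathcal X,\ |\mathcal F|\le N}\ \inf_{\text{learner}}\ \sup_{\text{nature}}\ \mathrm{Reg}(T;B).$$
The learner knows $B$, $\mathcal F$ and $T$, and has unlimited computation. Nature chooses $f^\star$ and any strategy satisfying Assumption 1.

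**Theorem 2.** *Let $\mu$ be atomless and $B$ symmetric. Let $K\ge1$ and $N\ge(T+1)^4$. If $\mathfrak M(t,N;B)\le\sqrt{Kt\log N}$ for all $t\le T$, then for every $f$,*
$$B(f)\ge\mathsf{Mask}_{1/(512K)}(f)-56\sqrt{\frac{K\log N}{T}}.$$
*In particular, if the hypothesis holds for every $T$ with $N=(T+1)^4$ and a fixed $K$, then $B\ge\mathsf{Mask}_{1/(512K)}$.*

Theorems 1 and 2 together characterize the benchmarks that admit a $\sqrt T$-type guarantee.

**Corollary 1.** *For atomless $\mu$ and symmetric $B$, the following are equivalent.*

1. *$\mathfrak M(T,N;B)\le\mathrm{polylog}(T)\sqrt{T\log N}$ for all $T\ge1$ and $N\ge2$.*
2. *$B\ge\mathsf{Mask}_{1/\mathrm{polylog}(T)}-\mathrm{polylog}(T)/\sqrt T$ for all $T$.*
3. *For every $T$, class and oracle, Algorithm 1 with $\lambda=\sqrt{T/R}$ has $\mathrm{Reg}(T;B)\le\mathrm{polylog}(T)\sqrt{TR}$.*

*Proof.* Theorem 2 with $N=(T+1)^4$ gives 1 ⇒ 2. Theorem 1 gives 2 ⇒ 3. Using the aggregating algorithm as the oracle gives 3 ⇒ 1. ∎

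**The minimax rate.** The logarithm in the second tuning of Theorem 1 cannot be removed.

**Theorem 3.** *There is an absolute constant $C$ such that, for atomless $\mu$, $h\le1/256$, $N\ge(T+1)^4$ and $hT\ge C\log N$,*
$$\mathfrak M(T,N;\mathsf{Mask}_h)=\Theta\left(\sqrt{\frac{T\log N}{h}\,\log\frac{hT}{\log N}}\right),$$
*with absolute implied constants.*

**The number of oracle calls.** Call a learner a *$q$-query reduction* if it accesses $\mathcal F$ only through the regression oracle, and evaluates or plays at most $q$ distinct actions per round. SmoothIGW is a 2-query reduction for every value of its parameters.

**Proposition 2.** *Let $1\le q\le\sqrt T$ and $h\le1/(48+8\log T)$. For every $q$-query reduction, there are a problem and an oracle with $R=2$ for which masked regret equals regret against the best action and is at least $\frac{3}{32}T^{2/3}q^{-1/3}$.*

Thus a black-box reduction needs $\sqrt T/\mathrm{polylog}(T)$ queries per round to match Theorem 1.

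## 5 Extensions to Standard Regret

Standard regret is the regret against $f\mapsto\inf_a f(a)$. Suppose there are $\beta,c_1,c_2>0$ such that, for all contexts $x$ and all $z\in(0,1]$,
$$c_1z^\beta\le\mu\big\{a:\ f^\star(x,a)\le\inf_{a'}f^\star(x,a')+z\big\}\le c_2z^\beta.\tag{3}$$
This condition concerns only $f^\star$ and requires no continuity. On $[0,1]$, the loss $|a-y(x)|$ has $\beta=1$ and the loss $(a-y(x))^2$ has $\beta=1/2$. The same holds after any measure-preserving relabeling of the actions, even one that changes with the context.

**Existing Results.** Under (3), the smooth benchmark exceeds the best loss by order $h^{1/\beta}$. The bound $\sqrt{4TR/h}$ therefore gives standard regret $O(T^{(\beta+1)/(\beta+2)}R^{1/(\beta+2)})$. The first-order bound of Yin et al. (2026) gives the same exponent when losses are bounded away from zero. Without contexts, the smaller exponent $\max\{1/2,\beta/(\beta+1)\}$ is known from infinitely many-armed bandits (Berry et al., 1997; Wang et al., 2008).

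**Our Generalizations.** We obtain this smaller exponent with adversarial contexts and general function classes.

**Corollary 2.** *Assume (3) and $T\ge3$. The following bounds hold, the regret bounds being for Algorithm 1 with a suitable $\lambda$. All constants depend only on $\beta,c_1,c_2$.*

| Exponent | Excess of $\mathsf{Mask}_h$ over the best loss | Standard regret |
|---|---|---|
| $\beta<1$ | $0$ for all $h\le h_0$ | $O(\sqrt{TR\log T})$ |
| $\beta=1$ | at most $2\exp(-c/h)$ | $O(\sqrt{TR}\,\log T)$ |
| $\beta>1$ | $O(h^{1/(\beta-1)})$ | $O\big(T^{\beta/(\beta+1)}(R\log T)^{1/(\beta+1)}\big)$ |

The exponent of $T$ improves for every $\beta>0$. At $\beta=1$, for example, it drops from $2/3$ to $1/2$.

## 6 Discussion

Up to logarithmic factors, the masked benchmark is the strongest symmetric benchmark that admits square-root regret. We do not characterize the benchmarks with regret $O(\sqrt{T\log|\mathcal F|})$ and no additional logarithm. Theorem 2 gives a necessary condition for this, and Theorem 3 shows that the condition is not sufficient.

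The proofs of these two theorems choose contexts adaptively. Under i.i.d. contexts a learner might offset early exploration with later negative regret, so the characterization could differ. Our algorithm also uses an online square-loss oracle. It does not provide the offline-oracle guarantee of Qin and Zhang (2026) or the first-order guarantee of Yin et al. (2026). Identifying the strongest benchmarks in those settings remains open.

## A Proofs and Supporting Results from Section 3

Fix a round, and drop $t$ and $x_t$ from the notation. Let $f$ be the true mean loss and $P$ the law of the action played. Write
$$r:=1/\lambda,\qquad s_j:=2^jr,\qquad\hat\theta:=\hat f(\hat a),\qquad\xi:=f-\hat f.$$
Then $A_j=\{s_j\le\Delta+r<2s_j\}$ and $r\le s_j\le1+r$. Also $J\le2^{J-1}\le1+\lambda\le n/2$. Define
$$\sigma_j:=\frac{\int_{A_j}\xi^2\,d\mu}{s_j\max\{\mu(A_j),1/n\}}.$$

### A.1 Supporting Results

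**Lemma 1.** *We have $\mathbb E_P[\Delta]\le r$ and $\sum_j\sigma_j\le8J\lambda\,\mathbb E_P[\xi^2]$.*

*Proof.* The IGW step contributes at most $r/2$ to $\mathbb E_P[\Delta]$. Band step $j$ contributes at most $2p_js_j=r/(2J)$. Summing gives the first claim.

Band step $j$ finds an action in $A_j$ with probability $1-(1-\mu(A_j))^n\ge\frac12\min\{1,n\mu(A_j)\}$. That action has law $\mu(\cdot\mid A_j)$. Hence
$$\int_{A_j}\xi^2\,dP\ge\frac{p_j\int_{A_j}\xi^2\,d\mu}{2\max\{\mu(A_j),1/n\}}=\frac{r\sigma_j}{8J}.$$
Summing over $j$ gives the second claim. ∎

The next lemma is the main step. Its signal pools good and bad types, as in Bayesian persuasion (Kamenica and Gentzkow, 2011).

**Lemma 2.** *For every $\sigma>\sum_j\sigma_j$, the pair $(\hat\theta-r-7\sigma,\ 5\sigma/4)$ is a mask for $f$.*

*Proof.* Put $\theta=\hat\theta-r-2\sigma$ and $w_j=s_j+2\sigma$. On $A_j$ we have $w_j\le\hat f-\theta\le2w_j$.

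*Step 1: guests and hosts.* The *guests* of band $j$ are $\Gamma_j=\{a\in A_j:f(a)<\theta\}$. Call band $j$ *heavy* if $\mu(A_j)\ge1/n$, and *light* otherwise. The *hosts* of a heavy band are $H_j=\{a\in A_j:|\xi(a)|\le w_j/2\}$. Since $w_j^2\ge8\sigma s_j$, Markov's inequality gives
$$\mu(A_j\setminus H_j)\le\frac{4\sigma_js_j\mu(A_j)}{w_j^2}\le\frac{\mu(A_j)}2.$$
The light bands have total measure at most $J/n\le1/2$. So the set $H$ of all hosts has $\mu(H)\ge1/4$. Every $z\in H_j$ satisfies
$$w_j/2\le f(z)-\theta\le5w_j/2.\tag{4}$$
In particular, no host is a guest.

*Step 2: the signal.* Draw $a\sim\mu$ and set $Y=f(a)$. Define $S\in\mathcal A$ as follows.

- If $a$ is not a guest, set $S=a$.
- If $a$ is a guest of a heavy band $j$, draw $S\sim\mu(\cdot\mid H_j)$.
- If $a$ is a guest of a light band, draw $S\sim\mu(\cdot\mid H)$.

On $\{S\in H_j\}$, the joint law of $(S,a)$ is $\mu(dz)\,(\delta_z+\Lambda_j)(da)$, where
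$$\Lambda_j=\frac{\mu|_{\Gamma_j}}{\mu(H_j)}+\sum_{k\text{ light}}\frac{\mu|_{\Gamma_k}}{\mu(H)}.$$
Given $S=z\in H_j$, the action $a$ therefore has law $(\delta_z+\Lambda_j)/(1+\Lambda_j(\mathcal A))$.

*Step 3: a second-moment bound.* Fix $z\in H_j$ and put $u=f(z)-\theta$. For a guest $a\in\Gamma_k$, put $d=\theta-f(a)>0$. Then $|\xi(a)|\ge w_k+d$. For every $s\in(0,w_k]$,
$$(f(z)-f(a))^2=(u+d)^2\le\max\{1,u/s\}^2(s+d)^2\le\max\Big\{\frac su,\frac us\Big\}\cdot\frac us\,\xi(a)^2.\tag{5}$$

For $k=j$, take $s=w_j\ge s_j$. By (4), the last maximum in (5) is at most $5/2$. Therefore
$$\int_{\Gamma_j}(f(z)-f)^2\,d\mu\le\tfrac52\,u\,\sigma_j\,\mu(A_j).$$

For light $k$, take $s=s_k\in[r,1+r]$. We have $u\ge r/2$ by (4). If any guest exists then $\theta>0$, so $u\le1$. The maximum is thus at most $2(1+\lambda)\le n$, and
$$\int_{\Gamma_k}(f(z)-f)^2\,d\mu\le u\,\sigma_k.$$

Using $\mu(H_j)\ge\mu(A_j)/2$ and $\mu(H)\ge1/4$, we obtain
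$$\int(f(z)-f)^2\,d\Lambda_j\le5u\sigma_j+4u\sum_{k\text{ light}}\sigma_k\le5\sigma u.\tag{6}$$

*Step 4: verifying (1).* By (6), $\mathrm{Var}(Y\mid S=z)\le5\sigma u$. Every guest $a$ has $f(z)-f(a)\ge u$, so (6) also gives $\int(f(z)-f)\,d\Lambda_j\le5\sigma$. Hence $\mathbb E[Y\mid S=z]\ge f(z)-5\sigma=\theta-5\sigma+u$. It follows that
$$\mathrm{Var}(Y\mid S=z)\le5\sigma\big(\mathbb E[Y\mid S=z]-(\theta-5\sigma)\big).$$
If $S\notin H$, then $Y=f(S)\ge\theta$, and the same inequality holds with zero variance. Thus $(\theta-5\sigma,5\sigma/4)$ is a mask. ∎

### A.2 Proof of Theorem 1

*Masked regret.* Let $\sigma$ decrease to $\sum_j\sigma_j$ in Lemma 2, and apply Lemma 1. Since $h\le1$,
$$\mathsf{Mask}_h(f)\ge\hat\theta-r-\frac{33}{4h}\sum_j\sigma_j\ge\hat\theta-r-\frac{66J\lambda}{h}\,\mathbb E_P[\xi^2].$$
Since $\xi\le r+\lambda\xi^2/4$, Lemma 1 also gives $\mathbb E_P[f]\le\hat\theta+2r+\frac\lambda4\mathbb E_P[\xi^2]$. Therefore
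$$\mathbb E_P[f]-\mathsf{Mask}_h(f)\le3r+\frac{67J\lambda}h\,\mathbb E_P[\xi^2].\tag{7}$$

*Smooth regret.* We use the $\chi^2$ argument of Zhu and Mineiro (2022). Let $dQ/d\mu\le1/h$. Because of the IGW step, $v=dQ/dP$ exists and satisfies $v\le2(1+\lambda\Delta)/h$. Hence $\mathbb E_P[(1-v)^2]\le\mathbb E_Q[v]\le\frac2h(1+\lambda\mathbb E_Q[\Delta])$. By AM–GM,
$$\mathbb E_P[(1-v)\xi]\le\frac\lambda{2h}\mathbb E_P[\xi^2]+\frac h{2\lambda}\mathbb E_P[(1-v)^2]\le\frac\lambda{2h}\mathbb E_P[\xi^2]+r+\mathbb E_Q[\Delta].$$
Consequently,
$$\mathbb E_P[f]-\mathbb E_Q[f]=\mathbb E_P[\Delta]-\mathbb E_Q[\Delta]+\mathbb E_P[(1-v)\xi]\le2r+\frac\lambda{2h}\mathbb E_P[\xi^2].\tag{8}$$

*Summing over rounds.* By Assumption 1, $\mathbb E_P[\xi^2]$ is the conditional expectation of the excess square loss of $\hat f_t$ over $f^\star$ in round $t$. By Assumption 2, these quantities sum to at most $R$ in expectation. Summing (7) and (8) proves (2), and the two tunings follow by substitution.

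Each round uses one minimization, one update, and $O(n)$ draws and evaluations. Only $\hat a_t$ and the current draw are stored. ∎

## B Proofs and Supporting Results from Section 4

Throughout this appendix, $L:=\log N$.

### B.1 Supporting Results

The first lemma turns a one-round prior into a regret lower bound. Nature chooses contexts by posterior matching, a technique from feedback coding (Horstein, 1963; Shayevitz and Feder, 2011).

**Lemma 3.** *Let $B$ be a benchmark with $B(1/2)=1/2$. Let $g_1,\dots,g_G:\mathcal A\to[1/4,3/4]$, let $\pi$ be a distribution on $[G]$, and let $\varepsilon,\gamma>0$. Suppose that*
$$\mathbb E_{i\sim\pi}[g_i(a)-B(g_i)]\ge\varepsilon+\gamma\,\mathrm{Var}_{i\sim\pi}(g_i(a))\quad\text{for every }a\in\mathcal A.\tag{9}$$
*If $N\ge G^2(T+1)^2$, then $\mathfrak M(T,N;B)\ge\frac12\min\{T\varepsilon,\frac3{16}\gamma L\}-1$.*

*Proof.* Let $m$ denote the minimum in the conclusion. Decreasing $\gamma$ preserves (9), so we may assume that $m=\frac3{16}\gamma L\le T\varepsilon$.

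*The class.* Let $\mathcal X=[G]^N\cup\{\perp\}$. For $w\in[N]$, set $f_w(x,\cdot)=g_{x(w)}$ for $x\in[G]^N$, and $f_w(\perp,\cdot)=1/2$. Losses are Bernoulli. Draw $W$ uniformly from $[N]$ and let $f^\star=f_W$. It suffices to bound the regret of an arbitrary learner, averaged over $W$.

*Nature's strategy.* Nature maintains a distribution $\nu_t$ on $[N]$, with $\nu_1$ uniform. In round $t$ it partitions $[0,1)$ in two ways: into consecutive half-open intervals $I_w$ of lengths $\nu_t(w)$, and into consecutive half-open intervals $I'_i$ of lengths $\pi(i)$. Let $\mathcal W_t$ be the set of $w$ for which $I_w$ meets more than one $I'_i$. Then $|\mathcal W_t|<G$.

Define $\bar x_t(w)=i$ if $\emptyset\ne I_w\subseteq I'_i$, and $\bar x_t(w)=1$ if there is no such $i$. If $W\in\mathcal W_t$, nature *stops*: it sets $\tau=t$ and shows $\perp$ in this round and all later rounds. Otherwise it shows $\bar x_t$ and updates
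$$\nu_{t+1}(w)\propto\nu_t(w)\,\mathbf 1\{w\notin\mathcal W_t\}\,f_w(\bar x_t,a_t)^{\ell_t(a_t)}\big(1-f_w(\bar x_t,a_t)\big)^{1-\ell_t(a_t)}.$$
Set $\tau=T+1$ if nature never stops. For each value of $W$, this strategy satisfies Assumption 1. Rounds from $\tau$ onward have zero regret.

*An auxiliary process.* For $t\le\min\{\tau,T\}$, let $\bar a_t$ be the action the learner would play on seeing $\bar x_t$. Draw a uniform point of $I_W$, and let $i_t$ be the index of the interval $I'_i$ containing it. Let $y_t$ be Bernoulli with mean $g_{i_t}(\bar a_t)$. For $t<\tau$, $\bar a_t$ and $g_{i_t}$ are the actual action and mean loss function, and we take $y_t$ to be the actual loss. Only round $\tau$ is fictitious. Put $y_t=0$ for $t>\tau$.

Let $\mathcal H_t$ consist of the learner's random seed and the pairs $(y_s,\mathbf 1\{\tau=s\})$ for $s\le t$. On $\{\tau\ge t\}$, the history $\mathcal H_{t-1}$ determines $\nu_t$, $\mathcal W_t$ and $\bar a_t$. By Bayes' rule, the conditional law of $W$ is $\nu_t$. The random point is therefore conditionally uniform on $[0,1)$, so $i_t$ has conditional law $\pi$.

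Put $\kappa=\mathbb P(\tau\le T)$ and $V=\mathbb E\sum_{t\le\min\{\tau,T\}}\mathrm{Var}_{i\sim\pi}(g_i(\bar a_t))$. The fictitious round has regret at most 1, so (9) gives
$$\mathrm{Reg}(T;B)+1\ge(1-\kappa)T\varepsilon+\gamma V.\tag{10}$$

*Information.* If $\tau\le T$, then $W$ lies in $\mathcal W_\tau$, a set of size less than $G$ that is determined by $\mathcal H_T$. Hence the mutual information satisfies
$$\mathsf I(W;\mathcal H_T)\ge\kappa(L-\log G).$$

For an upper bound, apply the chain rule, revealing $y_t$ before $\mathbf 1\{\tau=t\}$. The seed contributes nothing. The stopping indicators together contribute at most the entropy of $\tau$, which is at most $\log(T+1)$.

Given $\mathcal H_{t-1}$ and $\tau\ge t$, the bit $y_t$ depends on $W$ only through $i_t$. Write $\bar g=\mathbb E_{i\sim\pi}g_i(\bar a_t)\in[1/4,3/4]$. Bounding KL divergence by $\chi^2$ divergence, the contribution of $y_t$ is at most
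$$\mathbb E_{i\sim\pi}\,\mathrm{KL}\big(\mathrm{Ber}(g_i(\bar a_t))\,\|\,\mathrm{Ber}(\bar g)\big)\le\frac{\mathrm{Var}_{i\sim\pi}(g_i(\bar a_t))}{\bar g(1-\bar g)}\le\frac{16}3\mathrm{Var}_{i\sim\pi}(g_i(\bar a_t)).$$
Combining the two bounds,
$$\tfrac{16}3V\ge\kappa L-\log(G(T+1))\ge(\kappa-\tfrac12)L.$$
The right side of (10) is therefore at least $(1-\kappa)m+(\kappa-\frac12)m=m/2$. ∎

The second lemma bounds the masked benchmark from above.

**Lemma 4.** *Let $f_0=\operatorname{ess\,inf}f$ and $U(z)=\mu\{f\le f_0+z\}$. For $v>0$, put*
$$\Psi(v):=\mathbb E_\mu\Big[\frac v{f-f_0+v}\Big]=\int_0^\infty\frac{v\,U(z)}{(z+v)^2}\,dz.$$
*If $v_0\ge0$ and $U(v/2)\ge8h\Psi(v)$ for all $v\in(v_0,1]$, then $\mathsf{Mask}_h(f)\le f_0+v_0$.*

*Proof.* By translation, assume $f_0=0$. Let $(v,\rho)$ be a mask and $Z=\mathbb E[Y\mid S]$. Then $v\le Z\le1$. If $v\le v_0$, then $v-\rho/h\le v_0$.

Otherwise, Chebyshev's inequality, the bound $(Z-v/2)^2\ge Z(Z-v)$, and Jensen's inequality give
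$$\mathbb P(Y\le v/2\mid S)\le\frac{4\rho(Z-v)}{(Z-v/2)^2}\le\frac{4\rho}Z\le\frac{8\rho}{Z+v}\le8\rho\,\mathbb E\Big[\frac1{Y+v}\,\Big|\,S\Big].$$
Taking expectations yields $\rho\ge vU(v/2)/(8\Psi(v))\ge hv$. Hence $v-\rho/h\le0$. ∎

### B.2 Proof of Theorem 2

Both $B$ and the masked benchmark commute with the map $f\mapsto1/4+f/2$. It therefore suffices to show that every mask $(\theta,\rho)$ for a function $f:\mathcal A\to[1/4,3/4]$ satisfies
$$\varepsilon_0:=\theta-B(f)\le\max\big\{512K\rho,\ 28\sqrt{KL/T}\big\}.$$
Suppose this fails. Note that $\varepsilon_0\le1$ and $L\ge1$. Set $\gamma=128K/\varepsilon_0$, so that $\gamma\ge1$ and $4\gamma\rho\le1$.

*Realizing the mask by rearrangements of $f$.* Let $Z=\mathbb E[Y\mid S]$. Conditioning (1) on $Z$ gives $\mathbb E[Y\mid Z]=Z$ and $\mathrm{Var}(Y\mid Z)\le4\rho(Z-\theta)$. Let $\phi_z:[0,1)\to[1/4,3/4]$ be the right-continuous quantile function of $Y$ given $Z=z$. For almost every $z$, it has mean $z$ and variance at most $4\rho(z-\theta)$ under Lebesgue measure.

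Since $\mu$ is atomless, there are maps $\zeta:\mathcal A\to\mathbb R$ and $\omega:\mathcal A\to[0,1)$, independent under $\mu$, with $\zeta$ distributed as $Z$ and $\omega$ uniform. Modify $\zeta$ on a null set so that the mean and variance properties hold at every value it takes. Define
$$g_i(a)=\phi_{\zeta(a)}\big((\omega(a)+i/T)\bmod1\big),\qquad i\in[T].$$
Each $g_i$ has the same law as $f$, so $B(g_i)=B(f)$. Let $\pi$ be uniform on $[T]$.

*Checking (9).* Fix $a$ and let $z=\zeta(a)$. The $T$ arguments of $\phi_z$ above include exactly one point of each interval $[(k-1)/T,k/T)$. Both $\phi_z$ and $\phi_z^2$ are monotone with total variation at most $1/2$. Their averages over these points thus differ from their integrals by at most $1/(2T)$. Hence
$$\mathbb E_\pi g_i(a)\ge z-1/T,\qquad\mathrm{Var}_\pi(g_i(a))\le4\rho(z-\theta)+2/T.$$
Since $z\ge\theta$ and $4\gamma\rho\le1$,
$$\mathbb E_\pi[g_i(a)-B(g_i)]-\gamma\mathrm{Var}_\pi(g_i(a))\ge\varepsilon_0-\frac{3\gamma}T\ge\frac{\varepsilon_0}2.$$
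The last step uses $\varepsilon_0^2>784K/T$.

*The contradiction.* Put $\Phi=KL/\varepsilon_0\ge1$ and $t=\lceil64KL/\varepsilon_0^2\rceil$. Then $t\le T$ and $t\le65KL/\varepsilon_0^2$. Lemma 3, with horizon $t$ and $G=T$, gives
$$\mathfrak M(t,N;B)\ge\tfrac12\min\{32\Phi,24\Phi\}-1\ge11\Phi.$$
The hypothesis gives $\mathfrak M(t,N;B)\le\sqrt{KtL}\le\sqrt{65}\,\Phi$, a contradiction.

The final statement of the theorem follows by letting $T\to\infty$ with $N=(T+1)^4$. ∎

### B.3 Proof of Theorem 3

The upper bound is Theorem 1 with $R=\Theta(L)$. We prove the lower bound.

*Construction.* Let $k=\lfloor1/(128h)\rfloor\ge2$, and let $D\ge1$ be an integer chosen below. Partition $\mathcal A$ into $C_0,\dots,C_D$ with $\mu(C_0)=2^{-D}$ and $\mu(C_j)=2^{-j}$ for $j\ge1$. Put $b_j=4^{-j}$.

Let $g_0$ equal $1/2$ on $C_0$ and $1/2+b_j$ on $C_j$ for $j\ge1$. Split each such $C_j$ into $k$ parts of equal measure. Let $g_{j,i}$ equal $1/2-b_j$ on the $i$-th part of $C_j$, and agree with $g_0$ elsewhere.

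*The benchmark equals the minimum.* For $g_0$, the function $U$ of Lemma 4 is a step function $U_0$ satisfying
$$\sqrt{\max\{z,b_D\}}\le U_0(z)\le2\sqrt{\max\{z,b_D\}},\qquad z\in[0,1].$$
For $g_{j,i}$, we have $2^{-j}/k\le U(z)\le2^{-j}/k+U_0(z)$, and $U(z)\ge U_0(z-b_j)$ when $z\ge2b_j$. Take $b=b_D$ for $g_0$ and $b=b_j$ for $g_{j,i}$. In both cases,
$$\frac1k\sqrt{\max\{z,b\}/2}\le U(z)\le3\sqrt{\max\{z,b\}},$$
where the lower bound holds on $[0,1]$ and the upper bound holds for all $z\ge0$. For $v\in(0,1]$, it follows that
$$\Psi(v)\le3\big(\tfrac\pi2\sqrt v+\sqrt b\big)\le8\sqrt{\max\{v,b\}}\le16k\,U(v/2).$$
Since $128hk\le1$, Lemma 4 and Proposition 1 show that $\mathsf{Mask}_h(g)=\min g$ for each of these functions.

*The prior.* Let $\delta=b_D/2$. Give $g_{j,i}$ probability $\delta/(kb_j)\le1/4$. These probabilities sum to at most $2/3$, and $g_0$ receives the rest. The expected benchmark is $1/2-D\delta$.

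An action in $C_0$ has mean $1/2$ and variance zero. For $j\ge1$, an action in $C_j$ has mean at least $1/2+b_j/2$ and variance at most $4\delta b_j/k$. So (9) holds with $\varepsilon=D\delta$ and $\gamma=k/(8\delta)$.

*Choice of $D$.* Let $X'=T/(kL)\ge128hT/L$, and let $D$ be the largest integer with $16^D/D\le X'$. Then
$$\tfrac14\sqrt{X'D}\le4^D\le\sqrt{X'D},\qquad D\ge\tfrac12\log_{16}X'.$$
The number of functions is $1+kD\le1+kX'\le T+1$, so Lemma 3 applies. Moreover, $T\varepsilon\ge\frac12\sqrt{TkLD}$ and $\gamma L\ge\frac1{16}\sqrt{TkLD}$. Therefore
$$\mathfrak M(T,N;\mathsf{Mask}_h)\ge\tfrac3{512}\sqrt{TkLD}-1.$$
Since $k\ge1/(256h)$, the claim follows when $C$ is large enough. ∎

### B.4 Proof of Proposition 2

Let $M=\lceil2(Tq)^{1/3}\rceil+1$, so that $M\le4(Tq)^{1/3}\le4\sqrt T$. Take $\mathcal A=[M]$ with uniform $\mu$, and $x_t=t$. Independently for each $t$, let $f^\star(t,\cdot)$ be a uniformly random bijection onto $\{0,1/M,\dots,(M-1)/M\}$. Losses are noiseless, and $\mathcal F=\{f^\star\}$.

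For $v\in(0,1]$, we have $U(v/2)\ge\max\{1/M,v/2\}$ and
$$\Psi(v)\le\frac1M+v(1+\log M)\le(6+\log T)\,U(v/2).$$
By Lemma 4, the masked benchmark is $0$, the loss of the best action.

The oracle predicts $\max\{f^\star,1/M\}$ and reports the action with true loss $1/M$ as its minimizer. Once its cumulative square-loss regret exceeds 1, it switches permanently to predicting $f^\star$. It therefore has regret at most 2 on every sequence.

First consider the interaction with a version of the oracle that never switches. Given the reported minimizer, the best action is uniform among the other $M-1$ actions. After each unsuccessful evaluation, it remains uniform among those not yet examined. It is therefore played with probability at most $q/(M-1)\le1/2$ in each round.

The square-loss regret in this interaction is nondecreasing, and its final value has expectation at most $Tq/((M-1)M^2)\le1/8$. By Markov's inequality, the actual interaction differs from this one with probability at most $1/8$.

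The reduction thus misses the best action with probability at least $3/8$ in every round. Averaged over $f^\star$, its regret is at least $3T/(8M)\ge\frac3{32}T^{2/3}q^{-1/3}$. Some fixed $f^\star$ attains this bound. ∎

## C Proof of Corollary 2

By (3), the infimum and essential infimum of $f^\star(x,\cdot)$ agree, and $U(z)\le c_2\min\{z,1\}^\beta$ for all $z>0$. Substituting this into the integral for $\Psi$ gives, for $v\in(0,1]$,
$$\Psi(v)=\begin{cases}O(v^\beta),&\beta<1,\\O(v\log(2/v)),&\beta=1,\\O(v),&\beta>1.\end{cases}$$
Since $U(v/2)\ge c_1(v/2)^\beta$, Lemma 4 applies with the following values of $v_0$:

- $v_0=0$ when $\beta<1$ and $h\le h_0$;
- $v_0=2\exp(-c/h)$ when $\beta=1$, where we may take $c\le1$;
- $v_0=O(h^{1/(\beta-1)})$ when $\beta>1$.

With the second tuning in Theorem 1, the standard regret is $O(\sqrt{TR\log T/h})+Tv_0$. In the three cases, choose respectively
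$$h=h_0,\qquad h=\frac{c}{\log T},\qquad h=\Big(\frac{R\log T}{T}\Big)^{(\beta-1)/(\beta+1)}.$$
In the last case we may assume $R\log T\le T$, since the claimed bound is trivial otherwise. These choices give the stated rates. ∎
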